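# Matching the F-measure, AUROC and AUPRC of Low-Degree Polynomials on Imbalanced Gaussian-Dominated Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

When a class has frequency $P_1$, a useful guarantee on the F-measure requires a classification error accurate to a small fraction of $P_1$. For polynomial classifiers with arbitrary labels, the known way to reach this accuracy takes time exponential in a power of $1/P_1$, even with Gaussian features. This work reduces the dependence to a quasi-polynomial one. We consider an i.i.d. stream in $\mathbb R^d$ in which the density of each class is at most $e^L$ times some unknown Gaussian density. For fixed degree and accuracy, we learn in time $d^{\mathrm{poly}(L,\log(1/P_1))}$ one scorer that matches every polynomial of that degree in F-measure, AUROC and AUPRC, up to that accuracy. The scorer is not itself a polynomial. For Gaussian features we also obtain error $(1+\epsilon)\mathrm{opt}+\eta$ against constant-degree polynomial threshold functions, in time $d^{\mathrm{poly}(\log(1/\eta)/\epsilon)}$. The main ingredient is an agnostic learner whose exponent is polynomial in the logarithm of the density ratio, instead of the ratio itself.

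## Introduction

Rare events in a data stream are usually evaluated by the F-measure, the area under the ROC curve (AUROC), or the area under the precision-recall curve (AUPRC). Yan et al. (2017) proposed one framework for all three. It trains linear classifiers with different class costs and selects among them. They observed that their F-measure bound deteriorates as the positive frequency $P_1$ decreases, and they gave no comparable bound for the two areas.

Their analysis converts hinge risk into cost-sensitive error. This is justified when a linear function minimizes the hinge risk among all measurable functions, and can fail otherwise. For example, let $\mathbf x$ be standard Gaussian and let the positives be $\{|x_1|\ge t\}$. A halfspace has F-measure $2/3$. Yet by symmetry no affine function has smaller hinge risk than the best constant, whatever the costs.

A basic question therefore remains. *If nothing is assumed about how labels depend on features, how much computation does imbalance cost?* Some assumption on the features is needed, since distribution-free agnostic learning of halfspaces is hard under average-case complexity assumptions (Daniely 2016). With Gaussian features, polynomial regression reaches the best F-measure of degree-$k$ classifiers within $\epsilon$ in time $d^{\mathrm{poly}(k/(\epsilon P_1))}$. Rebalancing the classes removes $P_1$ from the required accuracy, but the rebalanced features are no longer Gaussian.

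What survives rebalancing is a bound on the density ratio to a Gaussian. We show that this is enough. Assume that the stream is i.i.d. and that each class has density at most $e^L$ times that of some Gaussian. For every fixed degree $k$ we prove the following.

1. Degree-$k$ polynomial classifiers can be learned agnostically, to additive error $\epsilon$, in time $d^{\mathrm{poly}(L/\epsilon)}$ (Theorem 1). Polynomial regression with a change of measure gives $d^{\mathrm{poly}(e^L/\epsilon)}$.
2. One scorer matches both error rates of every such classifier, up to a factor $1+\epsilon$ and an additive $\eta$. The time is $P_1^{-1}d^{\mathrm{poly}((L+\log(1/\eta))/\epsilon)}$ (Theorem 2).
3. The same scorer is therefore near-optimal for the F-measure, AUROC and AUPRC. With Gaussian features and arbitrary labels, the time for fixed accuracy is $d^{\mathrm{polylog}(1/P_1)}$ (Corollaries 1 and 3).

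All three results extend to arbitrary Boolean combinations of $s$ polynomial classifiers, with a factor $\mathrm{poly}(s)$ in the exponent. They are results about computational complexity. The exponents are large, the algorithm stores examples, and its output lies outside the comparison class.

After reviewing related work, we describe the framework and then its base learner. We next derive the guarantees for the three measures. The longer proofs are in the appendices.

## Related Work

F-measure maximization reduces to cost-sensitive classification (Puthiya Parambath, Usunier, and Grandvalet 2014). Online and plug-in methods are available given a good estimate of the posterior class probability (Busa-Fekete et al. 2015; Kotłowski et al. 2024; Della Vecchia 2026). These reductions leave the underlying learning problem open.

Polynomial regression gives additive error $\eta$ for degree-$k$ classifiers under a Gaussian in time $d^{\mathrm{poly}(k/\eta)}$ (Kalai et al. 2008; Kane 2011; Pesenti, Slot, and Wiedmer 2026). Under lattice assumptions, time polynomial in $d$ and $1/\eta$ is impossible even for halfspaces (Diakonikolas, Kane, and Ren 2023).

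For halfspaces, localization gives multiplicative guarantees. Constant factors are known under log-concave features (Awasthi, Balcan, and Long 2017; Zheng 2026; Diakonikolas, Kane, and Ma 2026). The factor $1+\epsilon$ is achievable in polynomial time for homogeneous halfspaces on the sphere (Daniely 2015), and for general halfspaces under a Gaussian (arXiv:2612.46328). These algorithms are faster than ours in the linear case.

For higher degree, the closest result we know is that of Diakonikolas et al. (2024). Under a Gaussian they obtain error $O(\mathrm{opt}^{1-c})+\eta$ in polynomial time for each fixed $c>0$, and they also tolerate corrupted features. When $P_1$ is small and $\mathrm{opt}$ is a constant fraction of it, this bound is worse than always predicting the majority class. To our knowledge, no constant-factor approximation was known for general constant degree, even in quasi-polynomial time.

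We use several existing ideas.

- Bounded density ratios are the assumption of smoothed online learning (Haghtalab, Roughgarden, and Shetty 2020).
- The outer tree follows Kearns and Mansour (1999), Kalai, Mansour, and Verbin (2008), and Clémençon and Vayatis (2009).
- Kane (2011) bounded noise sensitivity by restricting polynomials to random Gaussian circles. We use spheres of higher dimension, discretized as in Behrend (1946).
- Partitions with few crossings, obtained by reweighting, come from range searching (Chazelle and Welzl 1989; Matoušek 1992). Our construction uses the comparison argument of Kane et al. (2017) and Kane, Lovett, and Moran (2019).
- We also use sandwiching (Gollakota, Klivans, and Kothari 2023), random features (Rahimi and Recht 2008), and the simulation of a density by boosting (Trevisan, Tulsiani, and Vadhan 2009).

The new step is Proposition 3. It turns low-dimensional partitions into an explicit feature map adapted to an arbitrary reweighting of the Gaussian.

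## Recursive Cost-Sensitive Learning

The examples $(\mathbf x,y)\in\mathbb R^d\times\{\pm1\}$ are i.i.d., with $d\ge2$ and $0<P_1\le1/2$. Table 1 lists the notation. The error rates $e_1,e_2$ are conditional on the class.

**Table 1: Notations.**

| Notation | Meaning |
|---|---|
| $P_1$ | $\Pr(y=1)$ |
| $Q_+,Q_-$ | laws of $\mathbf x$ given $y=1$ and $y=-1$ |
| $e_1(h)$ | false negative rate $Q_+(h=-1)$ |
| $e_2(h)$ | false positive rate $Q_-(h=1)$ |
| $\nu$ | standard Gaussian on $\mathbb R^d$ |
| $\nu_w$ | probability measure proportional to $w\,d\nu$ |
| $\mathbb I(\cdot)$ | indicator function |

A distribution is **$L$-dominated** if its density is at most $e^L$ times that of some nondegenerate Gaussian. The learner knows $L\ge1$ but not the Gaussian, which may differ between the classes. If the features are Gaussian, then both classes are $\ln(e/P_1)$-dominated for every labeling rule.

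The comparison class $\mathcal H$ consists of all classifiers
$$h(\mathbf x)=\Phi\big(\mathbb I(p_1(\mathbf x)\ge0),\dots,\mathbb I(p_s(\mathbf x)\ge0)\big),$$
where the $p_i$ have degree at most $k$ and $\Phi:\{0,1\}^s\to\{\pm1\}$ is arbitrary. A *threshold rule* of a scorer $S$ predicts $1$ above a threshold and $-1$ below it, and may randomize at equality.

We count real arithmetic operations, elementary functions and random draws at unit cost. Running time includes reading the stream. Throughout, $\epsilon,\eta\in(0,1/2)$ and
$$\mathcal T(L,\epsilon)=d^{\,s^{C}(L/\epsilon)^{Ck}},$$
where $C$ is an absolute constant that may change between statements.

Recursive cost-sensitive learning (RCSL) grows a tree. In each cell $K$ it chooses the costs that balance the two classes there. Minimizing the resulting error is the same as maximizing
$$\mathrm{adv}_K(h)=Q_+(h=1\mid K)-Q_-(h=1\mid K).$$

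**Algorithm 1: RCSL** (each step uses fresh examples)

1. Set $\alpha=\epsilon/8$, $\Delta=\lceil2\alpha^{-2}\ln(8/\eta)\rceil$ and $\xi=2^{-\Delta}\eta/24$. Start from the cell $\mathbb R^d$.
2. For each cell $K$ of depth less than $\Delta$:
   - Estimate $Q_+(K)$ and $Q_-(K)$ within $\xi$. If either estimate is at most $2\xi$, make $K$ a leaf and skip the next two steps.
   - Use a base learner to find $g$ with $\mathrm{adv}_K(g)\ge\sup_{h\in\mathcal H}\mathrm{adv}_K(h)-\alpha$.
   - Estimate $\mathrm{adv}_K(g)$ within $\alpha$. If the estimate is at least $2\alpha$, split $K$ by $g$. Otherwise make $K$ a *settled* leaf.
3. Compute estimates $\hat Q_\pm$ of the two distributions over leaves, each within $\eta/4$ in total variation.
4. Give leaf $K$ the score $S=\hat Q_+(K)/(\hat Q_+(K)+\hat Q_-(K))$, where $0/0=0$.

**Proposition 1.** *Suppose that all estimates and all calls to the base learner succeed. Then for every $h\in\mathcal H$, and every random mixture $h$ of members of $\mathcal H$, some threshold rule $g$ of $S$ satisfies*
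$$e_1(g)\le(1+\epsilon)e_1(h)+\eta,\qquad e_2(g)\le(1+\epsilon)e_2(h)+\eta.\tag{1}$$

**Remark:** Conditioning on a cell increases $L$ by at most $\ln(1/\xi)$. The cells have no other useful structure, so the base learner must work from domination alone.

## The Base Learner

A dominated distribution can concentrate in a layer of width about $e^{-L}$ around the decision boundary. Low-degree approximations built for the Gaussian do not resolve such a layer. We therefore construct features adapted to a weight function $w$, and learn $w$ together with the classifier.

The construction starts in a low dimension $m$. A polynomial $p$ *crosses* a set if $\mathbb I(p\ge0)$ is not constant on it.

**Proposition 2.** *Let $m\ge4$ and $\beta\in(0,1/2)$. There are an integer $q\le(m^k/\beta)^C$ and a set $\Theta$ of at most $q^m$ unit vectors in $\mathbb R^m$ with*
$$0\le\theta^\top\theta'\le1-\frac1{2mq^2}\quad\text{for distinct }\theta,\theta'\in\Theta.\tag{2}$$
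*For every probability vector $\omega$ on $\Theta$, there is a distribution $\lambda_\omega$ over partitions of $\Theta$ such that:*

1. *each partition has at most $16^{-m}|\Theta|$ parts;*
2. *for every polynomial of degree at most $k$, the expected $\omega$-weight of the parts it crosses is at most $\beta$.*

*Both $\Theta$ and $\lambda_\omega$ can be computed deterministically in time $\exp((m^k/\beta)^C)$.*

We embed $\Theta$ in $\mathbb R^d$ by a Gaussian matrix and partition its image using the weights $w$. Moving between points of one part defines a weighted random walk. By (2), the walk forgets its starting point after $O(mq^2\log d)$ steps, however irregular $w$ is. Paths of this length supply the features.

**Proposition 3.** *Let $\gamma\in(0,1/2)$, $m\ge4$ and $\tau=2^{-m}$. Let $w:\mathbb R^d\to[1,\infty)$ be bounded and measurable. There is a random map $\phi:\mathbb R^d\to\mathbb R^R$ with $\|\phi(\mathbf x)\|_2\le R$ that has the following property. For each $h\in\mathcal H$ there are functions $u_+,u_-:\mathbb R^d\to[0,1]$ such that:*

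1. *$u_y=1$ almost everywhere on $\{h=y\}$;*
2. *$\mathbb E_{\nu_w}[u_++u_--1]\le\gamma$;*
3. *with probability at least $1-36\tau$ over $\phi$, there are vectors $\mathbf a_\pm$ of norm at most $1$ with $\mathbb E_\nu(u_y-\mathbf a_y^\top\phi)^2\le\tau$ for both $y$.*

*The dimension $R$, and the number of operations and calls to $w$ needed to draw or evaluate $\phi$, are at most $d^{(m^ks/\gamma)^C}$.*

**Remark:** The error in item 3 is exponentially small in $m$. It therefore survives a change of measure by $e^L$ once $m$ is somewhat larger than $L$. The gap in item 2 is only moderately small, and it is measured under $\nu_w$. The algorithm adjusts $w$ until the corresponding gap is also small on the data.

Let $D$ be a measure on labeled examples with total mass at most one, and write $D[f]=\int f\,dD$. A draw from $D$ returns nothing with the missing probability.

**Algorithm 2: The base learner for the reference Gaussian $\nu$**

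1. Set $w\equiv1$ and $t_0=\lceil(L+1)/\gamma\rceil+1$. Let $m$ be the least integer with $2^{-m}\le\gamma^2/(1000\,t_0e^L2^{t_0})$.
2. Repeat at most $t_0$ times:
   - Draw $\phi$ for the current $w$. Consider all pairs $f_\pm=\phi^\top U_\pm\phi$ with $U_\pm\succeq0$ and $\operatorname{tr}U_\pm\le1$. Define
   $$\mathrm{fit}=D[\min(f_y(\mathbf x),1)],\qquad \mathrm{gap}=\mathbb E_{\nu_w}\max(f_++f_--1,0).$$
   - Find a pair with gap at most $2\gamma$ whose fit is at least the best fit among pairs with gap at most $3\gamma/2$, minus $\gamma/2$.
   - Put $c_\pm=\min(f_\pm,1)$ and $v=\max(c_++c_--1,0)$. Estimate $D[v]$ within $\gamma$.
   - If the estimate exceeds $7\gamma$, replace $w$ by $w(1+v)$. Otherwise return the deterministic threshold rule of $c_+-c_-$ that is best on a fresh sample.

The fit is concave and the gap is convex in $U_\pm$, so each round solves a convex program.

**Proposition 4.** *Let $\gamma\in(0,1/2)$. Suppose that removing mass at most $\gamma$ from $D$ leaves a measure $D'$ whose $\mathbf x$-marginal is at most $e^L\nu$. With probability at least $0.99$, Algorithm 2 returns in time $\mathcal T(L,\gamma)$ a classifier $g$ with*
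$$D(g\ne y)\le\inf_{h\in\mathcal H}D(h\ne y)+8\gamma.$$
*The classifier can be evaluated within the same time bound.*

### A Theoretical Justification

Fitting one Gaussian to each class removes the need for a known reference.

**Theorem 1.** *Suppose that $Q_+$ and $Q_-$ are $L$-dominated. There is an algorithm that, with probability at least $0.9$, returns in time $\mathcal T(L,\epsilon)$ a classifier $g$, evaluable in the same time, with*
$$\Pr(g(\mathbf x)\ne y)\le\inf_{h\in\mathcal H}\Pr(h(\mathbf x)\ne y)+\epsilon.$$

Using this learner inside RCSL gives the main guarantee.

**Theorem 2.** *Suppose that $Q_+$ and $Q_-$ are $L$-dominated. With probability at least $0.9$, RCSL halts within time*
$$P_1^{-1}\,\mathcal T\big(L+\ln(1/\eta),\epsilon\big),$$
*and for every mixture $h$ of members of $\mathcal H$, some threshold rule of its scorer satisfies (1).*

*Proof.* There are at most $2^{\Delta+1}$ cells, where $\Delta=O(\epsilon^{-2}\ln(1/\eta))$. If the estimates succeed, the base learner is called only when $Q_\pm(K)\ge\xi$. The conditional classes are then $(L+\ln(1/\xi))$-dominated. One draw from either takes at most $1/(P_1\xi)$ stream examples in expectation.

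Apply Theorem 1 with accuracy $\alpha/4$ to their equal mixture, on which the error is $(1-\mathrm{adv}_K)/2$. Repeating $O(\Delta)$ times and validating gives accuracy $\alpha/2$ with failure probability at most $2^{-\Delta}/1000$. The remaining estimates need $\mathrm{poly}(1/\xi,1/\alpha)$ draws from each class. A union bound, Markov's inequality for the waiting time, and Proposition 1 finish the proof. ∎

## RCSL for F-measure

Let $r=1-e_1$ be the recall, and let $b=(1-P_1)e_2/P_1$ be the number of false positives per positive example. The population F-measure is $F=2r/(1+r+b)$.

**Corollary 1.** *On the event of Theorem 2 with $\eta\le\epsilon P_1$, some threshold rule $g$ of $S$ has $F(g)\ge\sup_{h\in\mathcal H}F(h)-5\epsilon$.*

*Proof.* Fix $h$ with values $(r,b)$. By (1), some threshold rule has $r'\ge r-2\epsilon$ and $1+b'\le(1+\epsilon)(1+b)$. Replacing $b$ by $b'$ lowers $F$ by at most $\epsilon$. Since $F$ is increasing and $2$-Lipschitz in $r$, replacing $r$ by $r'$ lowers it by at most $4\epsilon$. A best threshold rule exists because $S$ takes finitely many values. ∎

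**Remark:** The threshold can be selected from $\mathrm{poly}(1/(\epsilon P_1))$ further examples, at the cost of another $\epsilon$. With Gaussian features and arbitrary labels, the total time is $\mathcal T(\ln(e/P_1),\epsilon)$.

The same theorem gives an approximation scheme for the ordinary error.

**Corollary 2.** *Let the features be nondegenerate Gaussian and the labels arbitrary. Let $\mathrm{opt}$ be the infimum of the error over $\mathcal H$. With probability at least $0.8$, a classifier with error at most $(1+\epsilon)\mathrm{opt}+\eta$ can be learned in time $\mathcal T(\ln(e/\eta),\epsilon)$.*

*Proof.* Estimate $P_1$ within $\eta/4$. If the estimate is below $\eta/2$, predict $-1$. Otherwise $P_1\ge\eta/4$, so both classes are $\ln(4/\eta)$-dominated. Apply Theorem 2 with $\eta/2$, and average the inequalities in (1) with weights $P_1$ and $1-P_1$. Selecting the threshold from a fresh sample costs another $\eta/2$. ∎

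## RCSL for AUROC and AUPRC

Let $\mathrm{fp}_S(r)$ be the infimum of $e_2$ over threshold rules of $S$ with recall at least $r$. Put $b_S(r)=(1-P_1)\mathrm{fp}_S(r)/P_1$. With ties broken at random,
$$\mathrm{AUROC}(S)=1-\int_0^1\mathrm{fp}_S(r)\,dr,\qquad \mathrm{AUPRC}(S)=\int_0^1\frac{r}{r+b_S(r)}\,dr.$$

**Corollary 3.** *Let $S^*$ be any scorer whose deterministic threshold rules lie in $\mathcal H$, such as a polynomial of degree at most $k$. On the event of Theorem 2,*
$$1-\mathrm{AUROC}(S)\le(1+\epsilon)^2\big(1-\mathrm{AUROC}(S^*)\big)+2\eta.$$
*If $\eta\le\epsilon P_1$, then also*
$$\mathrm{AUPRC}(S)\ge\mathrm{AUPRC}(S^*)-3\epsilon-2\epsilon\ln(1/\epsilon).$$

*Proof.* For $t\in[\eta,1]$, inequality (1) gives
$$\mathrm{fp}_S(1-t)\le(1+\epsilon)\,\mathrm{fp}_{S^*}\Big(1-\frac{t-\eta}{1+\epsilon}\Big)+\eta.$$
Integrating, and using $\mathrm{fp}_S\le1$ for $t<\eta$, proves the first claim.

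For $r\in(2\epsilon,1]$, inequality (1) gives $b_S(r-2\epsilon)\le(1+\epsilon)b_{S^*}(r)+\epsilon$. The precision of $S$ at recall $r-2\epsilon$ is therefore at least
$$\frac{r-2\epsilon}{(1+\epsilon)(r+b_{S^*}(r))}\ge\frac r{r+b_{S^*}(r)}-\epsilon-\frac{2\epsilon}r.$$
Integrate over $r\in(2\epsilon,1]$. The omitted recalls contribute at most $2\epsilon$ to $\mathrm{AUPRC}(S^*)$. ∎

## Conclusion

For i.i.d. streams whose classes are dominated by Gaussians, one scorer competes with all constant-degree polynomials in F-measure, AUROC and AUPRC. The imbalance ratio and the density ratio enter the exponent of the running time only through their logarithms. We do not know whether polynomial time is possible for fixed degree and accuracy, or whether the output can itself be a polynomial of the same degree.

## References

*A proper SQ PTAS for agnostic learning of arbitrarily biased ReLUs.* arXiv:2612.46328, Theorem 5.3.

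Awasthi, P.; Balcan, M.-F.; and Long, P. 2017. The power of localization for efficiently learning linear separators with noise. *J. ACM* 63(6).

Behrend, F. 1946. On sets of integers which contain no three terms in arithmetical progression. *PNAS* 32.

Busa-Fekete, R.; Szörényi, B.; Dembczyński, K.; and Hüllermeier, E. 2015. Online F-measure optimization. In *NIPS*.

Chazelle, B., and Welzl, E. 1989. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.* 4.

Clémençon, S., and Vayatis, N. 2009. Tree-based ranking methods. *IEEE Trans. Inf. Theory* 55(9).

Daniely, A. 2015. A PTAS for agnostically learning halfspaces. In *COLT*.

Daniely, A. 2016. Complexity theoretic limitations on learning halfspaces. In *STOC*.

Della Vecchia, A. 2026. Post-processing guarantees for classification under linear-fractional performance metrics. arXiv:2612.30340.

Diakonikolas, I.; Kane, D.; Kontonis, V.; Liu, S.; and Zarifis, N. 2024. Super non-singular decompositions of polynomials and their application to robustly learning low-degree PTFs. In *STOC*.

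Diakonikolas, I.; Kane, D.; and Ma, M. 2026. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.

Diakonikolas, I.; Kane, D.; and Ren, L. 2023. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. In *ICML*.

Freund, Y., and Schapire, R. 1999. Adaptive game playing using multiplicative weights. *Games Econ. Behav.* 29.

Goldberg, P., and Jerrum, M. 1995. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.

Gollakota, A.; Klivans, A.; and Kothari, P. 2023. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. In *STOC*.

Haghtalab, N.; Roughgarden, T.; and Shetty, A. 2020. Smoothed analysis of online and differentially private learning. In *NeurIPS*.

Kalai, A.; Klivans, A.; Mansour, Y.; and Servedio, R. 2008. Agnostically learning halfspaces. *SIAM J. Comput.* 37(6).

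Kalai, A.; Mansour, Y.; and Verbin, E. 2008. On agnostic boosting and parity learning. In *STOC*.

Kane, D. 2011. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Comput. Complexity* 20(2).

Kane, D.; Lovett, S.; and Moran, S. 2019. Near-optimal linear decision trees for $k$-SUM and related problems. *J. ACM* 66(3).

Kane, D.; Lovett, S.; Moran, S.; and Zhang, J. 2017. Active classification with comparison queries. In *FOCS*.

Kearns, M., and Mansour, Y. 1999. On the boosting ability of top-down decision tree learning algorithms. *J. Comput. Syst. Sci.* 58(1).

Kotłowski, W.; Wydmuch, M.; Schultheis, E.; Babbar, R.; and Dembczyński, K. 2024. A general online algorithm for optimizing complex performance metrics. In *ICML*.

Matoušek, J. 1992. Efficient partition trees. *Discrete Comput. Geom.* 8.

Pesenti, L.; Slot, L.; and Wiedmer, M. 2026. Agnostic learning in (almost) optimal time via Gaussian surface area. arXiv:2603.06027.

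Puthiya Parambath, S.; Usunier, N.; and Grandvalet, Y. 2014. Optimizing F-measures by cost-sensitive classification. In *NIPS*.

Rahimi, A., and Recht, B. 2008. Weighted sums of random kitchen sinks. In *NIPS*.

Trevisan, L.; Tulsiani, M.; and Vadhan, S. 2009. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *CCC*.

Warren, H. 1968. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS* 133.

Yan, Y.; Yang, T.; Yang, Y.; and Chen, J. 2017. A framework of online learning with imbalanced streaming data. In *AAAI*.

Zheng, Z. 2026. Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344.

## Appendix A: Proof of Proposition 1

Call $\sqrt{Q_+(K)Q_-(K)}$ the index of $K$. For $a,b\in[0,1]$,
$$\sqrt{ab}+\sqrt{(1-a)(1-b)}\le\sqrt{1-(a-b)^2}.$$
Each split has advantage at least $\alpha$, so the children have total index at most $e^{-\alpha^2/2}$ times that of their parent. The cells of depth $\Delta$ thus have total index at most $\eta/8$. Every other unsettled leaf has $\min(Q_+(K),Q_-(K))\le3\xi$, and there are at most $2^\Delta$ leaves. Hence
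$$\sum_{K\text{ unsettled}}\min(Q_+(K),Q_-(K))\le\eta/4.$$

On a settled leaf, every mixture $h$ has advantage at most $4\alpha$. For $c\in[0,1]$ this gives
$$cQ_+(K,h=-1)+(1-c)Q_-(K,h=1)\ge(1-4\alpha)\min\big(cQ_+(K),(1-c)Q_-(K)\big).$$
The minimum on the right is the cost of the best constant label on $K$. Since $(1-4\alpha)^{-1}\le1+\epsilon$, some labeling of the leaves has total cost at most
$$(1+\epsilon)\big(ce_1(h)+(1-c)e_2(h)\big)+\eta/4.$$

This holds for every $c$. By the minimax theorem, one randomized labeling $g_0$ of the leaves has $e_i(g_0)\le(1+\epsilon)e_i(h)+\eta/4$ for both $i$. By the Neyman–Pearson lemma applied to $\hat Q_\pm$, some threshold rule $g$ of $S$ has both estimated error rates no larger than those of $g_0$. Therefore $e_i(g)\le e_i(g_0)+\eta/2$. ∎

## Appendix B: Proof of Proposition 2

**The point set.** The squared norm takes at most $mq^2$ values on $\{1,\dots,q\}^m$. Some sphere centered at the origin therefore contains a subset $\Lambda$ of this grid with
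$$|\Lambda|\ge q^{m-2}/m\ge(\sqrt q/2)^m.$$
Rescale $\Lambda$ to the unit sphere to obtain $\Theta$. Distinct grid points are at distance at least one, and the squared radius is at most $mq^2$, which gives (2). We work with $\Lambda$ and fix $q$ at the end.

Let $n=\binom{m+k}k$.  Given $p$, consider the linear system in the coefficients of $\tilde p$ that requires $\tilde p(\mathbf z)\ge0$ where $p(\mathbf z)\ge0$, and $\tilde p(\mathbf z)\le-1$ elsewhere on $\Lambda$. It is feasible, and its entries are integers of magnitude at most $q^k$. Take a basic solution and clear its denominator by Cramer's rule. This gives an integer solution with coefficients bounded by $B=(nq^k)^n$. It therefore suffices to treat the finite family $\mathcal G$ of integer polynomials of degree at most $k$ with this bound.

**Comparison partitions.** Choose $\ell=O(n\log(nB))$ with $2^\ell>(4\ell B+1)^n$, and put $N=\lceil4\ell/\beta\rceil$. A tuple $(p_1,\dots,p_N)\in\mathcal G^N$ partitions $\Lambda$ according to the signs, in $\{-,0,+\}$, of all $p_i$ and all $p_i-p_j$.

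Fix $\mathbf z\in\Lambda$ and a tuple of length $N+1$. Call an index $i$ *bad* if $p_i$ crosses the part of $\mathbf z$ in the partition defined by the other $N$ polynomials. We claim that at most $2\ell$ indices are bad.

Otherwise $\ell+1$ bad polynomials are all nonnegative at $\mathbf z$, or all negative there. In the second case negate them. Order them so that $0\le g_0(\mathbf z)\le\dots\le g_\ell(\mathbf z)$, and put $\delta_i=g_i-g_{i-1}$.

The $2^\ell$ subset sums of the $\delta_i$ have integer coefficients in $[-2\ell B,2\ell B]$, so two of them coincide. Thus $\delta_j=\sum_{i<j}b_i\delta_i$ for some $j\ge1$ and some $b_i\in\{-1,0,1\}$. Equivalently,
$$g_j=g_0+\sum_{i<j}(1+b_i)\delta_i.$$
On the part of $\mathbf z$ defined without $g_j$, the sign of $g_0$ is fixed and $\delta_i\ge0$ for $i<j$. Hence $g_j\ge g_0\ge0$ throughout that part, and $g_0>0$ in the negated case. So the index of $g_j$ is not bad, a contradiction.

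**A distribution that works for every polynomial.** Draw $p_1,\dots,p_N,p$ independently from any distribution on $\mathcal G$. By the claim and exchangeability, $p$ crosses the part of any fixed $\mathbf z$ with probability at most $2\ell/(N+1)\le\beta/2$. Averaging over $\mathbf z\sim\omega$, some tuple has expected crossed weight at most $\beta/2$ against that distribution.

Run multiplicative weights over $\mathcal G$ with the crossed weight as gain, and answer each distribution with a best tuple. After $O(\beta^{-2}\log|\mathcal G|)$ rounds the average regret is at most $\beta/2$ (Freund and Schapire 1999). The uniform distribution over the answers satisfies item 2. With exhaustive search, its computation is deterministic and takes time polynomial in $|\mathcal G|^N$, $q^m$ and $1/\beta$.

**The number of parts.** Any $M\ge m$ polynomials of degree at most $k$ on $\mathbb R^m$ realize at most $(8ekM/m)^m$ sign patterns in $\{-,0,+\}^M$ (Warren 1968; Goldberg and Jerrum 1995). Taking $M=N^2$, each partition has at most $(6kN^2)^m$ parts. Item 1 follows if $\sqrt q\ge192kN^2$. Since $N=O(n^2k\log(nq)/\beta)$, some $q\le(m^k/\beta)^C$ satisfies this inequality. The time bound follows as well. ∎

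## Appendix C: Proof of Proposition 3

Use Proposition 2 with $\beta=\gamma/s$. Norms and inner products of functions on $\mathbb R^d$ are those of $L^2(\nu)$.

**The functions $u_\pm$.** Let $G\in\mathbb R^{d\times m}$ have independent standard Gaussian entries, and let $\omega_G(\theta)$ be proportional to $w(G\theta)$. Draw a partition from $\lambda_{\omega_G}$ and an independent uniform $\theta\in\Theta$. Let $A$ be the part containing $\theta$. The point $X=G\theta$ has law $\nu$. Define
$$I_y=\mathbb I\big(h(G\theta')=y\text{ for some }\theta'\in A\big),\qquad u_y(\mathbf x)=\mathbb E[I_y\mid X=\mathbf x].$$
Item 1 holds because $\theta\in A$.

The variable $I_++I_--1$ indicates that $h(G\,\cdot)$ is not constant on $A$. In that case one of the $s$ polynomials $p_i(G\,\cdot)$, each of degree at most $k$, crosses $A$. Conditioning on $G$ gives
$$\mathbb E\big[w(X)(I_++I_--1)\big]\le s\beta\,\mathbb E\Big[\frac1{|\Theta|}\sum_{\theta'}w(G\theta')\Big]=\gamma\,\mathbb E_\nu w.$$
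This is item 2. For item 3, fix $y$ and write $u=u_y$.

**A spectral approximation.** Call a part *large* if it has at least $\tau^{-2}$ points. There are at most $\tau^4|\Theta|$ parts, so $A$ is large with probability at least $1-\tau^2$. For $f\in L^2(\nu)$ define the random variable
$$\bar f=\frac{\mathbb I(A\text{ large})}{|A|}\sum_{\theta'\in A}f(G\theta').$$
Given $G$, the partition and $A$, the point $\theta$ is uniform in $A$ and $I_y$ is constant. By Cauchy–Schwarz,
$$\langle u,f\rangle=\mathbb E[I_y\bar f]+\mathbb E[I_yf(X)\mathbb I(A\text{ not large})]\le(\mathbb E\bar f^2)^{1/2}+\tau\|f\|.\tag{3}$$

For distinct $\theta,\theta'$, let
$$W_G(\theta,\theta')=(|\Theta|-1)\,\mathbb E_{\lambda_{\omega_G}}\sum_{\text{large parts }A'}\frac{\mathbb I(\theta,\theta'\in A')}{|A'|}\in[0,|\Theta|].$$
Define a bounded self-adjoint operator $T$ by
$$\langle f,Tg\rangle=\mathbb E[W_G(\theta,\theta')f(G\theta)g(G\theta')],$$
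where $(\theta,\theta')$ is a uniform ordered pair of distinct points. In the expansion of $\mathbb E\bar f^2$, the off-diagonal terms sum to $\langle f,Tf\rangle$. The diagonal terms sum to $\mathbb E[\mathbb I(A\text{ large})f(X)^2/|A|]$. Hence
$$\mathbb E\bar f^2\le\langle f,Tf\rangle+\tau^2\|f\|^2.\tag{4}$$

Let $f$ be the projection of $u$ onto the spectral subspace of $T$ for $(-\infty,\tau^2]$. Equations (3) and (4) give $\|f\|^2\le(\sqrt2+1)\tau\|f\|$. On the complementary subspace, $T$ has an inverse of norm at most $\tau^{-2}$. So for every integer $J\ge1$ there is a function $b$ with
$$\|u-T^Jb\|\le3\tau,\qquad\|b\|\le\tau^{-2J}.\tag{5}$$

**The walk.** From a point $\mathbf x$, draw a pair $(\theta,\theta')$ and a standard Gaussian matrix $Z$. Set
$$G=\mathbf x\theta^\top+Z(I-\theta\theta^\top),$$
which has the law of a standard Gaussian matrix conditioned on $G\theta=\mathbf x$. Move to $G\theta'$ and record the weight $W_G(\theta,\theta')$.

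Let $\mathbf x_J$ be the position after $J$ steps, and let $\Pi$ be the product of the recorded weights. Then
$$(T^Jb)(\mathbf x)=\mathbb E[\Pi\,b(\mathbf x_J)],\qquad0\le\Pi\le V:=|\Theta|^J.$$

Given the $J$ pairs, we have $\mathbf x_J=\rho\mathbf x+M\zeta$. Here $\rho$ is the product of the inner products $\theta^\top\theta'$, and $\zeta$ lists the entries of the matrices $Z$. The matrix $M$ is determined by the pairs and satisfies $MM^\top=(1-\rho^2)I$. Take $J=\lceil mq^2\ln(16d)\rceil$. By (2), $\rho^2\le1/(16d)$.

Let $\kappa_\rho(\mathbf x,\mathbf z)$ be the density of $N(\rho\mathbf x,(1-\rho^2)I)$ at $\mathbf z$ relative to $\nu$. A Gaussian integral gives
$$\mathbb E_{\nu\otimes\nu}\,\kappa_\rho^3=(1-\rho^2)^{-d}(1-4\rho^2)^{-d/2}\le2.\tag{6}$$

**The features.** A *seed* consists of $J$ pairs, an endpoint $\mathbf z\sim\nu$, and a standard Gaussian vector $\zeta_0$, all independent. Given a seed and a point $\mathbf x$, run the walk with
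$$\zeta=\zeta_0+\frac{M^\top(\mathbf z-\rho\mathbf x-M\zeta_0)}{1-\rho^2}.$$
This vector has the conditional law of the noise given the pairs and $\mathbf x_J=\mathbf z$. Consequently
$$(T^Jb)(\mathbf x)=\mathbb E_{\rm seed}\big[b(\mathbf z)\,\kappa_\rho(\mathbf x,\mathbf z)\,\Pi\big].$$

Set $\Gamma=2V^2\tau^{-4J-2}$ and $R=\Gamma^3$. Draw $R$ independent seeds, and define
$$\phi_j(\mathbf x)=\min\big(\kappa_\rho(\mathbf x,\mathbf z_j),\Gamma\big)\,\Pi$$
from the $j$-th seed. These functions do not depend on $h$. They satisfy $\|\phi(\mathbf x)\|_2^2\le R\Gamma^2V^2\le R^2$.

By Cauchy–Schwarz and (6), truncating $\kappa_\rho$ changes $T^Jb$ by a function of squared norm at most
$$V^2\|b\|^2\,\mathbb E\big[\kappa_\rho^2\,\mathbb I(\kappa_\rho>\Gamma)\big]\le2V^2\tau^{-4J}/\Gamma=\tau^2.$$

Put $a_j=b(\mathbf z_j)/R$. By (5), the mean of $\mathbf a^\top\phi$ over the seeds is within $4\tau$ of $u$. Its variance in $L^2(\nu)$ is at most $\Gamma^2V^2\|b\|^2/R\le\tau^2$. Therefore
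$$\mathbb E\|u-\mathbf a^\top\phi\|^2\le17\tau^2,\qquad\mathbb E\|\mathbf a\|_2^2=\|b\|^2/R\le\tau^2.$$
Markov's inequality and a union bound over the two values of $y$ prove item 3.

Finally, $\log R=O(Jm\log q)\le(m^ks/\gamma)^C\log d$. One evaluation of $\phi$ takes $RJ$ steps of the walk. Each step uses $|\Theta|$ calls to $w$ and one computation of $\lambda_\omega$. This gives the stated cost. ∎

## Appendix D: Proof of Proposition 4

Throughout the algorithm, $1\le w\le2^{t_0}$, so $\nu_w\le2^{t_0}\nu$. Also $4\le m=O(L/\gamma)$.

**Implementing a round.** We sample $\nu_w$ by rejection from $\nu$. The integrands defining the fit and the gap are bounded by $2R^2$, and are $2R^2$-Lipschitz in at most $2R^2$ bounded parameters. By a covering argument and Hoeffding's inequality, $\mathrm{poly}(R,t_0,1/\gamma)$ draws estimate both quantities uniformly within $\gamma/8$.

Impose the bound $7\gamma/4$ on the empirical gap, and solve the convex program by the ellipsoid method with tolerance $\gamma/8$. This produces the required pair. We choose the sample sizes, and caps on the rejection sampling, so that all sampling steps in the algorithm succeed together with probability at least $0.995$.

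**The fit is always large.** Fix $h\in\mathcal H$ whose error is within $\gamma$ of the infimum. Let $\mu'\le e^L\nu$ be the marginal of $D'$. The seeds are fresh in each round, so item 3 of Proposition 3 holds in all rounds with probability at least $1-36\tau t_0\ge0.995$.

Consider $f_y=(\mathbf a_y^\top\phi)^2$. By the choice of $m$, the distance between $\mathbf a_y^\top\phi$ and $u_y$ is at most $\gamma/30$ in both $L^2(\nu_w)$ and $L^2(\mu')$. By Cauchy–Schwarz, $f_y$ is within $\gamma/10$ of $u_y^2$ in both $L^1$ norms.

Since $u_y^2\le u_y$ and $u_++u_-\ge1$, this pair has gap at most $6\gamma/5$. Since $f_y\ge0$, the removed mass contributes nonnegatively to its fit. The fit is thus at least $D'(h=y)-\gamma/5$. It follows that the pair chosen by the algorithm satisfies
$$D[c_y(\mathbf x)]\ge D(h=y)-2\gamma,\qquad\mathbb E_{\nu_w}v\le2\gamma.\tag{7}$$

**The algorithm stops.** Define
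$$\Psi(w)=\int\ln\frac{d\nu_w}{d\nu}\,d\mu'.$$
Initially $\Psi=0$. If $\mu'$ has mass $a\le1$, Jensen's inequality gives $\Psi(w)\le a\ln(e^L/a)\le L+1$.

An update occurs only when $D[v]\ge6\gamma$, and then $\int v\,d\mu'\ge5\gamma$. Since $v\in[0,1]$, the update increases $\Psi$ by
$$\int\ln(1+v)\,d\mu'-a\ln(1+\mathbb E_{\nu_w}v)\ge5\gamma\ln2-2\gamma>\gamma.$$
There are therefore fewer than $t_0$ updates.

**The output is accurate.** In the last round, $D[v]\le8\gamma$. Thresholding $c_+-c_-$ at a uniform point of $[-1,1]$ predicts the label $y$ with probability
$$\frac{1+c_y-c_{-y}}2\ge c_y-\frac v2.$$
By (7), some deterministic threshold classifies mass at least $D(h=y)-6\gamma$ correctly. Selecting the threshold empirically loses at most $\gamma$, and the choice of $h$ loses another $\gamma$.

**Running time.** Once its seeds are fixed, each $w$ is a deterministic function. Evaluating an updated $w$ takes at most $d^{(m^ks/\gamma)^{O(1)}}$ operations and calls to the preceding $w$. The recursion has depth at most $t_0$, so one evaluation costs $d^{t_0(m^ks/\gamma)^{O(1)}}$. The number of evaluations and all other work are polynomial in this quantity. The total is at most $\mathcal T(L,\gamma)$. ∎

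## Appendix E: Proof of Theorem 1

Estimate $P_1$ within $\epsilon/4$. If the estimate is below $\epsilon/2$, predict $-1$. Otherwise each class can be sampled at expected cost $O(1/\epsilon)$.

Let $N_y$ be the Gaussian with the empirical mean and covariance of $\mathrm{poly}(d,e^L)$ draws from $Q_y$. We claim that, with probability at least $0.99$,
$$\mathrm{KL}(Q_y\|N_y)\le L+1.\tag{8}$$

By affine equivariance we may assume $Q_y\le e^L\nu$. The projection of $Q_y$ on any unit vector then has density at most $e^L/\sqrt{2\pi}$, and hence variance at least $e^{-2L}/2$. Also $\mathbb E_{Q_y}\|\mathbf x\|_2^4\le3d^2e^L$.

Let $\bar N$ be the Gaussian with the true mean and covariance of $Q_y$. These two bounds and Chebyshev's inequality give $\mathrm{KL}(\bar N\|N_y)\le1$ with the stated sample size. Log-ratios of Gaussian densities are quadratic, so every nondegenerate Gaussian $N$ satisfies
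$$\mathrm{KL}(Q_y\|N)=\mathrm{KL}(Q_y\|\bar N)+\mathrm{KL}(\bar N\|N).$$
Taking $N=\nu$ shows that $\mathrm{KL}(Q_y\|\bar N)\le L$. Taking $N=N_y$ then proves (8).

Put $\gamma=\epsilon/16$ and $L'=(L+2)/\gamma$. The negative part of $\ln(dQ_y/dN_y)$ has $Q_y$-expectation at most one. By (8) and Markov's inequality,
$$Q_y\big(dQ_y/dN_y>e^{L'}\big)\le\gamma.$$
For the analysis, remove the examples $(\mathbf x,y)$ at which this ratio exceeds $e^{L'}$. The removed mass is at most $\gamma$. The remaining marginal has density at most $e^{L'}\max(N_+,N_-)$, where $N_\pm$ also denote the densities.

Split $\mathbb R^d$ into $\{N_+\ge N_-\}$ and its complement. On each region, change coordinates so that the Gaussian with the larger density becomes $\nu$. The class $\mathcal H$ is invariant under this change. The unnormalized restriction of the data distribution to the region satisfies the hypothesis of Proposition 4 with $L'$.

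Run Algorithm 2 on both regions and combine the two classifiers. The excess error is at most $16\gamma=\epsilon$, and the total failure probability is at most $0.1$. The running time is at most $\mathcal T(L,\epsilon)$ after enlarging $C$. ∎
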